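\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}
\title{\large\textbf{Universal penalties for hierarchical nonlocal priors in misspecified logistic regression with log-concave covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a logistic model is wrong, the score of a noise covariate can be more variable than the model reports. The prior penalty needed to exclude noise then depends on the unknown response. We prove that, for log-concave covariates, this inflation is bounded by an absolute constant, whatever the response and the signal strength. For symmetric covariates and no intercept, the optimal constant is
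$\kappa_0=2\log2-1+4\log\cosh(\pi/\sqrt{24})=1.1578\ldots$.
With an intercept, symmetry is not needed and the optimal constant lies in $(1.58,1.6]$.

We apply the bound to the hyper-pMOM prior with a uniform prior on models of limited size and a penalty $p^{-a}$ per variable, where $a$ exceeds $\kappa_0$ or $1.6$, respectively. For sub-Gaussian designs with log-concave relevant covariates and bounded sparse fits, the posterior excludes every covariate that is independent of the response and of the relevant covariates. The labels may be dependent or adversarial, and neither sparsity nor a minimum signal is required. For well-conditioned Gaussian designs and an arbitrary regression function, the posterior concentrates on the support of the best logistic approximation, provided that this approximation is bounded, sparse and satisfies a beta-min condition. Both conclusions can fail for $a<\kappa_0$, or for $a<1.58$ with an intercept.
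\end{abstract}

\section{Introduction}

Studies that relate a binary trait to thousands of measurements usually select variables through a logistic likelihood. In a Bayesian analysis, the prior must keep the many irrelevant measurements out of the selected model. Nonlocal priors (Johnson and Rossell, 2010, 2012) do this through a coefficient density that vanishes at zero, so they can be combined with a uniform prior over models.

The hyper-pMOM prior mixes the product moment density over an Inverse-Gamma scale (Wu et al., 2020; Cao et al., 2020). Cao and Lee (2022) proved its strong selection consistency in high-dimensional logistic regression, with a scale that charges about $p^{-(2+\delta)}$ for each variable. For other priors, the conditions on sparsity and signal size in Narisetty et al.\ (2019) have since been weakened by Lee et al.\ (2025) and Li and Lu (2026). These high-dimensional results all assume that the working regression model generates the response.

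That assumption is what calibrates the penalty. Let $\mu$ be the success probability in the best logistic approximation to a response $y\in\{0,1\}$. For an independent noise covariate, the variance of the score divided by the Fisher information is
\begin{equation}\label{rho}
\rho=\frac{\E(y-\mu)^2}{\E\,\mu(1-\mu)} .
\end{equation}
This is the sandwich ratio of White (1982) and Kent (1982), and it equals one under a correct model. The best of $p$ noise covariates raises the log-likelihood by about $\rho\log p$, and the penalty has to exceed this gain. Since $\rho$ depends on the unknown response, it is not clear that any prior fixed in advance can be adequate for all responses. Indeed, $\rho$ is unbounded for general covariates.

We show that log-concavity of the covariates forces a universal bound on $\rho$ (Theorem \ref{T1}). The optimal bound is $\kappa_0=1.1578\ldots$ for symmetric covariates without an intercept. With an intercept it lies between $1.58$ and $1.6$. The proof rests on a pointwise inequality that holds for both values of each label, so it also applies to labels that follow no probability model.

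This gives two guarantees for the unmodified hyper-pMOM posterior. Theorem \ref{T2} shows that it selects no independent noise covariate, for any labels whose sparse logistic fits stay bounded. Theorem \ref{T3} treats correlated Gaussian covariates, where the response may depend on all of them in any way. It establishes strong selection consistency for the best logistic approximation, under sparsity and beta-min conditions on that approximation alone. Theorem \ref{T4} shows that the exponent $\kappa_0$ cannot be lowered, and that $1.6$ cannot be lowered below $1.58$. In particular, on these designs the tuning of Cao and Lee (2022) remains valid without the logistic model.

Section \ref{S2} describes the working model and the prior. Section \ref{S3} states the results and relates them to earlier work, and Section \ref{S4} discusses their scope. All proofs are in the supplement.

\section{Methodology}\label{S2}

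\subsection{Variable Selection in Logistic Regression}

We observe $y\in\{0,1\}^n$ and a matrix $X\in\R^{n\times p}$ with rows $x_i^\top$. Write $\sigma(u)=1/(1+e^{-u})$, so that $\sigma'=\sigma(1-\sigma)$. The working log-likelihood and the residuals are
\[
L_n(\beta)=\sum_{i=1}^n\big\{y_ix_i^\top\beta-\log(1+e^{x_i^\top\beta})\big\},\qquad e_i(\beta)=y_i-\sigma(x_i^\top\beta).
\]
A model is a set $k\subseteq\{1,\dots,p\}$. We identify $\R^k$ with the vectors in $\R^p$ that vanish outside $k$, and write $\widehat\beta_k$ for the maximizer of $L_n$ over $\R^k$. If an intercept is used, it is a constant column of $X$ that belongs to every model.

\subsection{Hierarchical Nonlocal Priors}

Fix an integer $r\ge1$ and put $\nu=r+1/2$. Given $k$ and $\tau$, the coefficients in $k$ are independent with density proportional to $\beta_j^{2r}e^{-\beta_j^2/(2\tau)}$. The scale $\tau$ is Inverse-Gamma$(\lambda_1,\lambda_2)$. This is the hyper-pMOM prior with identity scale matrix. Integrating out $\tau$ gives
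\begin{equation}\label{prior}
\pi_k(\beta)=W_{|k|}\Big(1+\frac{\|\beta\|^2}{2\lambda_2}\Big)^{-\nu|k|-\lambda_1}\prod_{j\in k}\beta_j^{2r},
\qquad
W_j=\frac{\Gamma(\nu j+\lambda_1)}{\Gamma(\lambda_1)\{(2r-1)!!\sqrt{2\pi}\,\lambda_2^{\nu}\}^{j}} ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The model prior is uniform on $\{k:|k|\le m_n\}$. On this set,
\[
\pi(k\mid y)\propto m_k(y)=\int_{\R^k}e^{L_n(\beta)}\pi_k(\beta)\,d\beta .
\]
A variable with no effect multiplies $m_k(y)$ by a factor of order $(n\lambda_2/|k|)^{-\nu}$. We refer to this factor as the penalty.

\section{Main Results}\label{S3}

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. Define
\[
\kappa_0=2\log2-1+4\log\cosh\frac{\pi}{\sqrt{24}}=1.1578\ldots,\qquad
\kappa=\begin{cases}\kappa_0&\text{without an intercept},\\ 8/5&\text{with an intercept}.\end{cases}
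\]

\noindent\textbf{Condition (A1)} $\log n\lesssim\log p$, $m_n\ge3$ and $m_n\log p=o(n)$.

\smallskip\noindent\textbf{Condition (A2)} $\lambda_1>0$ is fixed, $1\le\lambda_2\le p^C$, and $(n\lambda_2/m_n)^\nu\ge p^a$ for a constant $a>\kappa$.

\smallskip\noindent\textbf{Condition (A3)} The rows $x_i$ are independent copies of a vector $x$. The eigenvalues of $\E xx^\top$ lie in $[c,C]$, and $x^\top v$ has sub-Gaussian norm at most $C\|v\|$ for every $v$.

\smallskip
The tuning of Cao and Lee (2022) is $\lambda_2^\nu\asymp n^{-1/2}p^{2+\delta}$. It satisfies (A2) with $a=2$ whenever $p\ge n$ and $m_n\le\sqrt n$. The next two conditions are alternatives, one for each selection theorem.

\smallskip\noindent\textbf{Condition (A4)} The columns split into a set $R$, which contains the intercept if there is one, and a set $N$, with the following properties.
\begin{enumerate}
\item[(i)] $X_N$ has mean zero and is independent of $(y,X_R)$.
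\item[(ii)] The nonconstant coordinates of $x_R$ have a log-concave joint density. If there is no intercept, this density is symmetric about the origin.
\item[(iii)] With probability tending to one, $\widehat\beta_k$ exists and $\|\widehat\beta_k\|\le C$ for all models $k\subseteq R$ with $|k|\le m_n$.
\item[(iv)] Either $m_n^2\log p=o(n)$ or $|R|<m_n$.
\end{enumerate}

\noindent\textbf{Condition (A5)} The pairs $(x_i,y_i)$ are i.i.d., and the nonconstant coordinates of $x$ are jointly Gaussian with mean zero. The maximizer $\beta^*$ of $\E L_n$ over $\R^p$ exists and $\|\beta^*\|\le C$. Its support $t$, taken to include the intercept if there is one, satisfies $|t|\le m_n$ and $|t|=o(\log p)$. For every $j\in t$ other than the intercept, $n\beta_j^{*2}\ge C_1\log p$, where $C_1$ is a sufficiently large constant depending on the other constants.

\smallskip
Condition (A4) puts no model on the labels. They may be dependent, or chosen after inspecting $X_R$, and $R$ may be much larger than $n$. Part (iii) excludes near separation. It holds if $\sum_i\{(2y_i-1)x_i^\top v\}_-\ge cn\|v\|$ for all $v\in\R^R$ with at most $m_n$ nonzero entries, because then $-L_n(v)\ge cn\|v\|$, whereas $-L_n(0)=n\log2$.

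Condition (A5) restricts the regression function $F(x)=P(y=1\mid x)$ only through $\beta^*$. By Stein's identity, the slopes in $\beta^*$ are proportional to $\Sigma^{-1}\E\{xF(x)\}$, where $\Sigma$ is the covariance of the nonconstant covariates (cf.\ Brillinger, 1983). For smooth $F$ with bounded gradient, the covariates in $t$ are therefore those with $\E\,\partial_jF(x)\ne0$.

\subsection{A Universal Variance Bound}

The hypotheses on $y-\mu$ in the first theorem are the score equations for the scale and the intercept of a linear predictor $\eta$. They hold automatically at the best logistic approximation.

\begin{theorem}[Universal variance bound]\label{T1}
Let $\eta$ be an integrable random variable, let $\mu=\sigma(\eta)$, and let $y\in\{0,1\}$ be any random variable on the same space. Define $\rho$ by \eqref{rho}.
\begin{enumerate}
\item[(a)] If $|\eta|$ has a nonincreasing density on $[0,\infty)$ or $\eta=0$, and $\E(y-\mu)\eta=0$, then $\rho\le\kappa_0$.
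\item[(b)] If $\eta$ has a log-concave density or is constant, and $\E(y-\mu)=\E(y-\mu)\eta=0$, then $\rho\le8/5$.
\item[(c)] There are examples of (a) with $\rho$ arbitrarily close to $\kappa_0$, and examples of (b) with $\rho>1.58$. In both, $\eta$ is a nondegenerate Gaussian variable and $y$ is a function of $\eta$.
\end{enumerate}
\end{theorem}

The bounds do not depend on the scale of $\eta$, although both terms of the ratio \eqref{rho} vanish as that scale grows. The reason is that the score equations limit the total distance of misclassified points from the decision boundary, while the shape condition limits how many of them fit near it.

Some shape condition is necessary. Let $\eta$ be symmetric with $|\eta|\in\{u,u^2\}$. Misclassify exactly the points with $|\eta|=u$, and choose the two probabilities so that the score equations hold. Then $\rho\ge\sigma(u)^2/\{\sigma'(u)+1/u\}$, which diverges with $u$.

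\subsection{Model Selection Consistency}

\begin{theorem}[No false selection]\label{T2}
Under Conditions (A1)--(A4),
\[
\pi(k\cap N\ne\emptyset\mid y)\toP0 .
\]
\end{theorem}

Thus the posterior mode and the median probability model both have familywise error rate tending to zero over $N$. No beta-min condition is involved, and the posterior need not concentrate on a single subset of $R$. The next theorem identifies a single model and allows all covariates to be correlated.

\begin{theorem}[Strong selection consistency]\label{T3}
Under Conditions (A1)--(A3) and (A5),
\[
\pi(t\mid y)\toP1 .
\]
\end{theorem}

Posterior ratio consistency follows at once. The covariates outside $t$ need not be conditionally independent of the response. They may act on it through interactions or even functions, for example.

\begin{theorem}[Sharpness]\label{T4}
Let $0<a<\kappa_0$ if there is no intercept, and $0<a<1.58$ if there is one. Let the nonconstant covariates be independent standard normal variables, and assume (A1). There is a fixed regression function of one covariate, satisfying (A5) and also (A4) with $R=t$, that has the following property. If $\lambda_1$ is fixed, $\lambda_2\ge1$ and $(n\lambda_2)^\nu\le p^a$, then
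\[
\pi(k\cap N\ne\emptyset\mid y)\toP1 ,
\]
and the posterior mode contains a noise covariate with probability tending to one.
\end{theorem}

The penalties in (A2) and in Theorem \ref{T4} differ by the factor $m_n^\nu$. This is $p^{o(1)}$ when $\log m_n=o(\log p)$, in particular when $p$ grows faster than every power of $n$. In that regime, the critical exponent for validity against all responses is exactly $\kappa_0$ without an intercept, and lies in $[1.58,1.6]$ with one.

\subsection{Comparison with Existing Work}

Cao and Lee (2022) assume a correct logistic model, a true model of fixed size, the exponent $2+\delta$, and a cap $m_n$ of order at most $(n/\log p)^{1/4}$. Theorem \ref{T3} removes the model assumption, lowers the exponent, and allows $m_n\log p=o(n)$. Theorem \ref{T2} also dispenses with sparsity and with independence of the labels. Their design is fixed and their scale matrix is general, so our results do not contain theirs.

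Lee et al.\ (2025) and Li and Lu (2026) obtain the beta-min order $\log p/n$ under correct specification. For fixed designs they allow larger true models than (A5) does. Li and Lu (2026) leave misspecification open. They use fractional moments to show that any exponent above one suffices in a complexity prior, and Lemma \ref{L4} uses a related truncation. Theorem \ref{T4} shows that, for our prior, an exponent just above one is not enough once the model may be wrong.

For misspecified models, Lv and Liu (2014) and Demirkaya et al.\ (2018) estimate the sandwich matrix and insert it into an information criterion. Rossell (2022) studies the effect of misspecification on posterior model probabilities in Gaussian regression, and Hjort (2026) treats the logistic sandwich in fixed dimension. Theorem \ref{T2} uses randomness in the covariates in place of a model for the response, as in Cand\`es et al.\ (2018), but the procedure does not need to know the covariate distribution.

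The closest result to Theorem \ref{T1} that we know is due to Chardon et al.\ (2024). For regular designs in dimension $d$ and a misspecified logistic model, they bound the excess risk with probability $1-\delta$ by a multiple of $\log^4(B)\{d+B\log(1/\delta)\}/n$, where $B$ is the signal strength. The idea that the first-order condition limits misclassification is also used there. Theorem \ref{T1} concerns only the ratio \eqref{rho}, but it has no dependence on $B$ and gives optimal or nearly optimal constants.

\section{Discussion}\label{S4}

For the designs considered here, a hyper-pMOM prior can be calibrated against every binary response at once, at a small cost in the exponent. The variance bound also applies outside Bayesian selection. In fixed dimension with i.i.d.\ data, the likelihood ratio statistic for an independent centered covariate converges to $\rho\chi_1^2$ (Kent, 1982). A nominal $5\%$ test therefore has asymptotic size below $6.9\%$ in the setting of Theorem \ref{T1}(a), and below $12.2\%$ in that of Theorem \ref{T1}(b).

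We have not found the exact constant for models with an intercept. Our theorems concern the exact posterior rather than its Laplace approximation, and they require random covariates. In Theorem \ref{T2} the noise covariates may be discrete, but the relevant ones may not. Universal bounds for discrete relevant covariates, such as genotypes, would be a useful next step.

\section*{Supplementary Material}

\subsection*{Proof of the variance bound}

Put $T(u)=\tanh(u/2)=2\sigma(u)-1$. For an affine function $\ell$, define
\[
D_\ell=\ell-T,\qquad Q_\ell=\max\{(1-\sigma)D_\ell,\,-\sigma D_\ell\},\qquad
q_\ell=\frac{Q_\ell}{\sigma'}=\max\Big\{\frac{D_\ell}{\sigma},\,\frac{-D_\ell}{1-\sigma}\Big\}.
\]
If $\ell$ has nonnegative slope, then $Q_\ell$ is bounded and Lipschitz. For $y\in\{0,1\}$ we have $\{y-\sigma(u)\}^2-\sigma'(u)=-\{y-\sigma(u)\}T(u)$. Hence, for both labels and every $u$,
\begin{equation}\label{point}
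\{y-\sigma(u)\}^2\le\sigma'(u)+Q_\ell(u)-\{y-\sigma(u)\}\ell(u).
\end{equation}

\begin{lemma}\label{L1}
There are a linear function $\ell_0$ and a finite set $\mathcal L\ni\ell_0$ of affine functions, all with nonnegative slope, such that the following hold.
\begin{enumerate}
\item[(a)] If $|\eta|$ has a nonincreasing density or $\eta=0$, then $\E Q_{\ell_0}(\eta)\le(\kappa_0-1)\E\sigma'(\eta)$.
\item[(b)] If $\eta$ is log-concave or constant, then $\min_{\ell\in\mathcal L}\E Q_\ell(\eta)\le\frac35\E\sigma'(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $c$ denotes a specific slope. If $\ell(u)=cu$ with $0<c<1/2$, then $q_\ell$ is even, and for $v\ge0$ it is the maximum of
\[
g_c(v)=\{T(v)-cv\}(1+e^v)=e^v(1-cv)-1-cv,\qquad k_c(v)=cv-1+(1+cv)e^{-v}.
\]
On $[0,\infty)$, the function $k_c$ is strictly convex, with $k_c(0)=0$ and $k_c'\le c$.

\emph{Part (a).} Let $v_0=\pi/\sqrt6$, $c=T(v_0)/v_0=0.4411\ldots$ and $\ell_0(u)=cu$. We drop the subscript $\ell_0$. Since $T$ is concave on $[0,\infty)$, we have $D\le0$ on $[0,v_0]$ and $D\ge0$ on $[v_0,\infty)$. Therefore
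\begin{equation}\label{intQ}
\int_0^\infty Q=\int_0^\infty\sigma(-v)D(v)\,dv-\int_0^{v_0}D(v)\,dv
=2\log\cosh\frac{v_0}2-(1-\log2)=\frac{\kappa_0-1}2 .
\end{equation}
Here the terms in $c$ cancel because $\int_0^\infty v\sigma(-v)\,dv=\pi^2/12=v_0^2/2$, and we used $\int_0^\infty\sigma(-v)T(v)\,dv=1-\log2$.

On $[0,v_0]$ we have $1+e^v<4.61$ and
\[
T(v)-cv\le\max_{v\ge0}\{T(v)-0.44v\}=\sqrt{0.12}-0.88\operatorname{artanh}\sqrt{0.12}<0.029 .
\]
So $q=g_c<0.14<\kappa_0-1$ there. On $[v_0,\infty)$, $q=k_c$ increases from $0$ to $\infty$. It follows that $\Psi=Q-(\kappa_0-1)\sigma'$ changes sign once on $[0,\infty)$, from negative to positive, at a point $v_1$. By \eqref{intQ}, $\int_0^\infty\Psi=0$. For a nonincreasing density $f$ we obtain $\int_0^\infty\Psi f\le f(v_1)\int_0^\infty\Psi=0$. If $\eta=0$, then $Q(\eta)=0$.

\emph{Part (b): reduction to exponential densities.} Let $w$ be the law of $\eta$ reweighted by $\sigma'$. We must find $\ell$ with $\int q_\ell\,dw\le3/5$. For $|\theta|<1$ put
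\[
w_\theta(u)=\frac{e^{\theta u}\sigma'(u)}{M(\theta)},\qquad M(\theta)=\int e^{\theta u}\sigma'(u)\,du=\frac{\pi\theta}{\sin\pi\theta}.
\]
The mean $M'(\theta)/M(\theta)$ takes every real value, so we may choose $\theta$ such that $w_\theta$ and $w$ have the same mean. Then
\begin{equation}\label{cx}
\int\varphi\,dw\le\int\varphi\,w_\theta\qquad\text{for every convex }\varphi .
\end{equation}
This is the cut criterion of Karlin and Novikoff (1963), and we recall its proof. If $\eta$ is constant, it is Jensen's inequality. Otherwise $w/w_\theta$ is log-concave, so $\{w>w_\theta\}$ is an interval. The interval is bounded, since the masses and the means agree. After subtracting from $\varphi$ its chord over this interval, we have $\varphi\,(w-w_\theta)\le0$ almost everywhere, which gives \eqref{cx}.

It now suffices to find a line $\ell$ and a convex $\varphi\ge q_\ell$ with $\int\varphi w_\theta\le3/5$. Replacing $\ell(u)$ by $-\ell(-u)$ reflects $q_\ell$, so we may assume $\theta\ge0$. For $0<\theta<1$ we shall use
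\begin{equation}\label{ints}
\int\sigma(-u)e^{\theta u}du=\frac{M}{\theta},\quad
\int u\,\sigma(-u)e^{\theta u}du=-\frac M\theta\,\pi\cot\pi\theta,\quad
\int\sigma(-u)^2e^{\theta u}du=\frac{(1-\theta)M}\theta .
\end{equation}

\emph{The range $0\le\theta\le0.5$.} Take $\ell(u)=0.4u$. The function $g=g_{0.4}$ is increasing on $[0,1/2]$ and concave on $[1/2,\infty)$, with $g(1.2)<0.247$ and $-0.002<g'(1.2)<0$. Hence $g\le1/4$. Also $k_{0.4}(2.5)=2e^{-2.5}<1/4$. Therefore
\[
q_\ell(u)\le\varphi(u)=\tfrac14+0.4\,(|u|-2.5)_+ .
\]
Under $w_\theta$, the density of $|u|$ is proportional to $\cosh(\theta v)\sigma'(v)$, which has a monotone likelihood ratio in $\theta\ge0$. So $\int\varphi w_\theta$ is largest at $\theta=1/2$. Using $\sigma'(u)\le e^{-|u|}$, it is at most
\[
\frac14+\frac{0.4}{\pi/2}\Big(4e^{-5/4}+\frac49e^{-15/4}\Big)<0.55 .
\]

\emph{The range $0.77\le\theta<1$.} Take $\ell\equiv1$. Then $q_\ell(u)=2e^{-u}$ is convex, and \eqref{ints} gives $\int q_\ell w_\theta=2(1-\theta)/\theta<0.6$.

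\emph{The range $0.5\le\theta\le0.77$.} For $\omega\ge5$, let $\ell$ be the tangent to $T$ at $\log\omega$:
\[
\ell(u)=c(u+b)-1,\qquad c=\frac{2\omega}{(1+\omega)^2},\qquad b=1+\omega-\log\omega .
\]
Put $u_1=2-b<0$, and note that $ce^{-u_1}=2e^{\omega-1}/(1+\omega)^2\ge3$. The function
\[
k(u)=\frac{D_\ell(u)}{\sigma(u)}=c(u+b)(1+e^{-u})-2
\]
is concave to the left of $u_1$ and convex to the right. Let $\varphi$ equal $k$ on $[u_1,\infty)$ and the tangent to $k$ at $u_1$ on $(-\infty,u_1]$. Then $\varphi$ is convex and $\varphi\ge k$.

We check that $\varphi$ also dominates the second branch of $q_\ell$. Concavity of $T$ gives $D_\ell\ge0$ on $[0,\infty)$. On $[u_1,0]$, $D_\ell$ is concave and $D_\ell(u_1)=2c-2\sigma(u_1)>0$. Thus $D_\ell\ge0$ and $q_\ell=k$ on $[u_1,\infty)$. For $u=u_1-z$ with $z\ge0$,
\[
\varphi(u)=c(2-z)+ce^{-u_1}(2+z)-2\ge4+2z,\qquad \frac{-D_\ell(u)}{1-\sigma(u)}\le2e^u+2cz\le2+z .
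\]
Hence $\varphi\ge q_\ell$ everywhere.

By \eqref{ints}, $\int kw_\theta=c(b-\pi\cot\pi\theta)/\theta-2$. Using $\sigma'(u)\le e^u$ and $M\ge\pi\theta$,
\[
\int(\varphi-k)w_\theta\le\frac{ce^{\theta u_1}}{\pi\theta}\int_0^\infty\{2+z-(2-z)e^z\}e^{-(1+\theta)z}dz=\frac{ce^{\theta u_1}}{\pi\theta^3(1+\theta)^2}.
\]
Consequently $\int\varphi w_\theta\le3/5$ whenever
\[
G_\omega(\theta)=c(b-\pi\cot\pi\theta)+\frac{ce^{-(b-2)\theta}}{\pi\theta^2(1+\theta)^2}-2.6\,\theta\le0 .
\]
The function $G_\omega$ is convex on $[1/2,1)$, because $-\cot\pi\theta$ is convex there and the middle term is log-convex. So only the endpoints of an interval need to be checked. Four values of $\omega$ cover the range:
\begin{center}
\begin{tabular}{cccc}
\toprule
$\omega$ & interval for $\theta$ & $G_\omega$ at the left end & $G_\omega$ at the right end\\ \midrule
5 & $[0.50,0.65]$ & $-0.0328$ & $-0.0095$\\
8 & $[0.65,0.69]$ & $-0.0046$ & $-0.0037$\\
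10 & $[0.69,0.72]$ & $-0.0031$ & $-0.0046$\\
15 & $[0.72,0.77]$ & $-0.0098$ & $-0.0268$\\ \bottomrule
\end{tabular}
\end{center}
Let $\mathcal L$ consist of $\ell_0$, the six lines used in part (b), and their reflections.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For (a) and (b), set $u=\eta$ in \eqref{point} and take expectations. The last term vanishes by the score equations, and Lemma \ref{L1} applies.

For the first example in (c), let $\eta\sim N(0,\gamma^2)$ and $f_\gamma(v)=e^{-v^2/(2\gamma^2)}$. Define $v_\gamma$ by
\[
\int_0^{v_\gamma}vf_\gamma(v)\,dv=\int_0^\infty v\sigma(-v)f_\gamma(v)\,dv .
\]
Let $y=\one(\eta>0)$ when $|\eta|>v_\gamma$, and $y=\one(\eta<0)$ otherwise. Then $\E(y-\mu)\eta=0$ and
\[
\rho-1=\frac{\int_0^{v_\gamma}Tf_\gamma-\int_0^\infty\sigma(-v)T(v)f_\gamma(v)\,dv}{\int_0^\infty\sigma'f_\gamma}.
\]
As $\gamma\to\infty$, $v_\gamma\to v_0$, and the ratio tends to $\kappa_0-1$ by the computation in \eqref{intQ}.

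For the second example, take $\theta=0.7$ and $y=\one(\eta\notin I)$ for an interval $I$. First give $\eta$ the improper density $e^{\theta u}$. By \eqref{ints}, the two score equations state that
\[
\int_Ie^{\theta u}du=M/\theta,\qquad \E_I\,u=-\pi\cot\pi\theta=2.2825\ldots,
\]
where $\E_I$ refers to the density proportional to $e^{\theta u}$ on $I$. The first equation determines $I$ from its length. The resulting mean tends to infinity as the length tends to zero, and it equals $2.275\ldots$ at length $0.8$. So there is a solution with $|I|<0.8$.

The variance of an exponentially tilted uniform law on $I$ is at most $|I|^2/12$, and $|\sigma''|\le0.1$. Hence
\[
\E_I\sigma(-u)\le\sigma(-2.2825)+0.05\,(0.64/12)<0.0953 .
\]
Since $y-\mu$ integrates to zero, the integral of $-(y-\mu)T$ equals that of $2(y-\mu)(1-\mu)$. Thus \eqref{ints} gives
\[
\rho-1=\frac2\theta\big\{1-\theta-\E_I\sigma(-u)\big\}>0.584 .
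\]
Finally, let $\eta\sim N(\theta\gamma^2,\gamma^2)$, whose density is proportional to $e^{\theta u}f_\gamma(u)$. All the integrals above converge as $\gamma\to\infty$ by dominated convergence. The Jacobian of the score equations with respect to the endpoints of $I$ is nonsingular, since the endpoints are distinct. By the implicit function theorem, there is a nearby solution for all large $\gamma$, and it has $\rho>1.58$.
\end{proof}

\subsection*{Auxiliary results for the posterior}

Write $m=m_n$, and let $\mathcal S$ be the set of vectors with at most $2m$ nonzero entries. For an independent copy $x$ of a row, put
\[
h(\beta)=\E\sigma'(x^\top\beta),\qquad \Gamma_\beta(v)=\E\{\sigma'(x^\top\beta)(x^\top v)^2\}.
\]
Let $C_0$ be a large constant. We use standard sub-Gaussian and Bernstein inequalities and net arguments (Vershynin, 2018, Chapters 2 and 4). We also use the expansion
\begin{equation}\label{mgf}
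\log\E e^\xi\le\tfrac12\E\xi^2+C\delta^3 ,
\end{equation}
which holds for centered $\xi$ with sub-Gaussian norm at most $C\delta$, where $\delta\le1$.

\begin{lemma}\label{L2}
Assume (A1) and (A3). For $\|\beta\|,\|\beta'\|\le C_0+1$,
\[
h(\beta)\ge c,\qquad c\|v\|^2\le\Gamma_\beta(v)\le C\|v\|^2,\qquad|\Gamma_\beta(v)-\Gamma_{\beta'}(v)|\le C\|\beta-\beta'\|\|v\|^2 .
\]
Moreover, for some $\delta_n\to0$, the following event $\mathcal E$ has probability tending to one. For all $\beta,v\in\mathcal S$ with $\|\beta\|\le C_0+1$ and $\|v\|=1$, and all $\ell\in\mathcal L$, the sample averages of $\sigma'(x_i^\top\beta)(x_i^\top v)^2$, $\sigma'(x_i^\top\beta)$ and $Q_\ell(x_i^\top\beta)$ are within $\delta_n$ of their expectations.
\end{lemma}

\begin{proof}
The Paley--Zygmund inequality gives $P(|x^\top v|\ge c\|v\|)\ge c$, while $P(|x^\top\beta|>u)\le C/u^2$. These imply the two lower bounds. The other bounds follow from moment bounds and the Lipschitz property of $\sigma'$.

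The summands are uniformly sub-exponential. So for fixed $(\beta,v)$, a deviation $\delta\le1$ has probability at most $2e^{-cn\delta^2}$. A net of mesh $(np)^{-4}$ has $e^{O(m\log p)}=e^{o(n)}$ points. With probability tending to one, $\max_i\|x_i\|\le np$, and then all the averages are $C(np)^3$-Lipschitz in $(\beta,v)$. A union bound over the net completes the proof.
\end{proof}

Let $\beta^0$ and $\beta$ each have at most $m$ nonzero entries, with $\|\beta^0\|\le C_0$, and put $v=\beta-\beta^0$. The Hessian of $L_n$ does not involve the labels, and $0\le\sigma'\le\sigma'(0)$. On $\mathcal E$, Taylor's formula therefore gives, uniformly,
\begin{align}
cn\min(\|v\|^2,\|v\|)\le L_n(\beta^0)+\nabla L_n(\beta^0)^\top v-L_n(\beta)&\le Cn\|v\|^2,\label{grow}\\
L_n(\beta^0)+\nabla L_n(\beta^0)^\top v-L_n(\beta)&=\tfrac n2\Gamma_{\beta^0}(v)+o(n)\|v\|^2\quad\text{if }\|v\|=o(1).\label{local}
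\end{align}
For the prior, we have $c\lambda_2^{-\nu}\le W_{j+1}/W_j\le(Cm/\lambda_2)^\nu$ when $j<m$. So for disjoint $k$ and $K$ with $|k|+|K|\le m$, and for $\beta\in\R^k$ and $b\in\R^K$, \eqref{prior} gives
\begin{equation}\label{pr}
\pi_{k\cup K}(\beta,b)\le\pi_k(\beta)\,(Cm/\lambda_2)^{\nu|K|}\prod_{j\in K}b_j^{2r}.
\end{equation}

\begin{lemma}\label{L3}
Assume (A1), (A3) and $1\le\lambda_2\le p^C$, and work on $\mathcal E$. Let $|k|\le m$ and $\beta^0\in\R^k$ with $\|\beta^0\|\le C_0$. Put $g_j=n^{-1/2}(|\beta_j^0|+n^{-1/2})^{2r}$. Then
\begin{equation}\label{low}
m_k(y)\ge c^{|k|+1}W_{|k|}\Big(\prod_{j\in k}g_j\Big)\exp\big\{L_n(\beta^0)-2(|k|/n)^{1/2}\|\nabla_kL_n(\beta^0)\|\big\}.
\end{equation}
If $\|\nabla_kL_n(\beta^0)\|^2\le Cnm\log p$, then $m_k(y)\ge\exp\{L_n(\beta^0)-Cm\log p\}$.

Suppose in addition that $\epsilon_n\to0$, $m\log p=o(n\epsilon_n^2)$, and $|\nabla L_n(\beta^0)^\top v|\le o(n\epsilon_n)\|v\|$ uniformly on $\mathcal S$. Then the region $\|\beta-\beta^0\|>\epsilon_n$ contributes $o(m_k(y))$ to $\sum_{k'}m_{k'}(y)$.
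\end{lemma}

\begin{proof}
Integrate over the box in which each $\beta_j$, $j\in k$, is obtained by moving $\beta^0_j$ away from zero by an amount between $n^{-1/2}$ and $2n^{-1/2}$. On this box $\|\beta-\beta^0\|^2\le4|k|/n$, so \eqref{prior} and \eqref{grow} give \eqref{low}. The second claim follows from $g_j\ge n^{-\nu}$ and $W_j\ge(c\lambda_2^{-\nu})^j$. On the region in the last claim, \eqref{grow} gives $L_n(\beta)\le L_n(\beta^0)-cn\epsilon_n^2$. Each $\pi_{k'}$ is a probability density, and there are at most $(p+1)^m$ models.
\end{proof}

The next lemma bounds the total contribution of the additional covariates. Write $\|b\|_\Omega^2=b^\top\Omega b$.

\begin{lemma}\label{L4}
Assume (A1) and (A2), and fix $\kappa_1\in(\kappa,a)$. There is $\varepsilon\in(0,1)$, depending only on $\kappa$ and $\kappa_1$, with the following property. Let $\Omega$ have eigenvalues in $[c,C]$, let $h\in[c,1]$ and $\epsilon_n\to0$, and let $S$ be a random vector of dimension at most $p$ such that
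\begin{equation}\label{hyp}
\log\E e^{S^\top b}\le\tfrac12(\kappa+\varepsilon/2)\,nh\|b\|_\Omega^2+Cn\|b\|^3\qquad(\|b\|\le1).
\end{equation}
Define $\mathcal T(S)=\sum_{1\le|K|\le m}\mathcal T_K(S)$, where
\[
\mathcal T_K(S)=\Big(\frac{Cm}{\lambda_2}\Big)^{\nu|K|}\int_{b\in\R^K,\ \|b\|\le\epsilon_n}\exp\Big\{S^\top b-\frac{1-\varepsilon}2nh\|b\|_\Omega^2\Big\}\prod_{j\in K}b_j^{2r}\,db .
\]
Then there is an event $G$, determined by $S$ and with $P(G)\to1$, such that
\[
\E\{\one_G\,\mathcal T(S+\Delta)\}\le Cp^{\kappa_1-a}
\]
for all large $n$ and every random vector $\Delta$ satisfying $\log\E e^{\Delta^\top b}\le Cn\epsilon_n^2\|b\|^2$ for all $b$. The conclusions are uniform over all $S$, $\Delta$, $h$ and $\Omega$ that satisfy these bounds.
\end{lemma}

\begin{proof}
Put $\vartheta=1/\kappa_1<1$, and choose $\varepsilon$ so that
\[
(1-\varepsilon)^2\kappa_1>\kappa+\varepsilon,\qquad(1+\varepsilon)(\kappa+\varepsilon)\vartheta^2<\vartheta-2\varepsilon .
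\]
For $\|b\|=o(1)$, the right side of \eqref{hyp} is at most $(\kappa+\varepsilon)nh\|b\|_\Omega^2/2$.

Let $\zeta_j^2=2\kappa_1nhj\log p$. Let $G$ be the event that $S^\top b\le\zeta_{|K|}\|b\|_\Omega$ for all $1\le|K|\le m$ and $b\in\R^K$. Apply Chernoff's bound on an $\varepsilon$-net of the $\|\cdot\|_\Omega$-unit sphere of each $\R^K$. The Chernoff parameter is $O(\zeta_m/n)=o(1)$, so
\[
P(G^c)\le\sum_{j\ge1}\big\{(3p/\varepsilon)\,p^{-(1-\varepsilon)^2\kappa_1/(\kappa+\varepsilon)}\big\}^j\longrightarrow0 .
\]

Now let $|K|=j$, $b\in\R^K$ and $\|b\|\le\epsilon_n$. On $G$,
\[
(S+\Delta)^\top b\le(\vartheta S+\Delta)^\top b+(1-\vartheta)\zeta_j\|b\|_\Omega .
\]
H\"older's inequality with exponents $1+\varepsilon$ and $(1+\varepsilon)/\varepsilon$ gives, for large $n$,
\[
\log\E e^{(\vartheta S+\Delta)^\top b}\le\tfrac12(\vartheta-2\varepsilon)nh\|b\|_\Omega^2 .
\]
The exponential factor in $\one_G\mathcal T_K(S+\Delta)$ therefore has expectation at most
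\[
\exp\Big\{(1-\vartheta)\Big(\zeta_j\|b\|_\Omega-\frac{nh}2\|b\|_\Omega^2\Big)-\frac{\varepsilon nh}2\|b\|_\Omega^2\Big\}\le p^{(\kappa_1-1)j}e^{-cn\|b\|^2}.
\]
Integrating $e^{-cn\|b\|^2}\prod b_i^{2r}$ gives $(C/n)^{\nu j}$. There are at most $p^j$ sets of size $j$, so (A2) yields
\[
\E\{\one_G\mathcal T(S+\Delta)\}\le\sum_{j\ge1}(Cp^{\kappa_1-a})^j .\qedhere
\]
\end{proof}

\subsection*{Proofs of the selection theorems}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $z_i=x_{iN}$, $\Omega=\E z_iz_i^\top$, and $S(\beta)=\sum_ie_i(\beta)z_i$ for $\beta\in\R^R$. We condition on $\mathcal D=(y,X_R)$. We may assume that $\mathcal D$ satisfies (A4)(iii) and the part of $\mathcal E$ that concerns vectors in $\R^R$. All the conditional bounds below are uniform over such $\mathcal D$. Statements about $L_n$ are made on $\mathcal E$.

Given $\mathcal D$, each $S(\widehat\beta_k)$ is sub-Gaussian with variance proxy $Cn$. A union bound over models, supports and $1/2$-nets shows that, with probability tending to one,
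\begin{equation}\label{crude}
|S(\widehat\beta_k)^\top b|\le C(nm\log p)^{1/2}\|b\|\qquad\text{for all }k\subseteq R,\ |k|\le m,\ b\in\mathcal S\cap\R^N .
\end{equation}
Let $L^{(j)}=\max\{L_n(\widehat\beta_k):k\subseteq R,\ |k|\le j\}$, and let $\beta^\circ=\widehat\beta_{k^\circ}$ attain $L^{(m-1)}$. If $m^2\log p=o(n)$, choose $\Lambda_n$ with $m\log p\ll\Lambda_n\ll n/m$. Otherwise $|R|<m$, so $L^{(m)}=L^{(m-1)}$, and we put $\Lambda_n=0$ and go to Case 2.

\emph{Case 1: $L^{(m)}-L^{(m-1)}>\Lambda_n$.} A model that meets $N$ has the form $k\cup K$, with $k\subseteq R$, $K\subseteq N$ and $|k|\le m-1$. Apply \eqref{grow} at $\widehat\beta_k$, where $\nabla_kL_n$ vanishes, and use \eqref{crude}. This shows that $L_n\le L^{(m-1)}+Cm\log p$ on $\R^{k\cup K}$. By Lemma \ref{L3}, some model within $R$ has marginal likelihood at least $\exp(L^{(m)}-Cm\log p)$. Hence
\[
\pi(k\cap N\ne\emptyset\mid y)\le(p+1)^m\exp(Cm\log p-\Lambda_n)\longrightarrow0 .
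\]

\emph{Case 2: $L^{(m)}-L^{(m-1)}\le\Lambda_n$.} No change in a single coordinate $j\in R$ can raise $L_n(\beta^\circ)$ by more than $\Lambda_n$. By \eqref{grow}, this forces $|\partial_jL_n(\beta^\circ)|^2\le Cn\Lambda_n$. Together with \eqref{crude}, we obtain
\[
|\nabla L_n(\beta^\circ)^\top v|\le C\{nm(\Lambda_n+\log p)\}^{1/2}\|v\|=o(n)\|v\|\qquad(v\in\mathcal S).
\]
For a deterministic $\epsilon_n\to0$ that decreases slowly enough, Lemma \ref{L3} shows that the posterior mass outside the $\epsilon_n$-ball around $\beta^\circ$ tends to zero.

We next apply the variance bound to the given labels. Put $\eta_i=x_i^\top\beta^\circ$ and $h=h(\beta^\circ)$. The score equations for $k^\circ$ give $\sum_ie_i(\beta^\circ)\eta_i=0$, and also $\sum_ie_i(\beta^\circ)=0$ if there is an intercept. For an independent row $x$, the variable $x^\top\beta^\circ$ is log-concave or constant, and it is symmetric if there is no intercept. Take the line $\ell$ that Lemma \ref{L1} provides for its law. Summing \eqref{point} over the observations and using Lemma \ref{L2},
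\[
\sum_ie_i(\beta^\circ)^2\le\sum_i\{\sigma'(\eta_i)+Q_\ell(\eta_i)\}\le\{\kappa+o(1)\}nh .
\]
By \eqref{mgf}, the vector $S=S(\beta^\circ)$ therefore satisfies \eqref{hyp} conditionally on $\mathcal D$.

Let $\beta\in\R^R$ have at most $m$ nonzero entries, with $\|\beta-\beta^\circ\|\le\epsilon_n$. Then
\[
\sum_i\{e_i(\beta)-e_i(\beta^\circ)\}^2\le\|X(\beta-\beta^\circ)\|^2\le Cn\epsilon_n^2 ,
\]
so $\Delta=S(\beta)-S$ satisfies the condition in Lemma \ref{L4}. Independence gives $\Gamma_{\beta^\circ}(b)=h\|b\|_\Omega^2$ for $b\in\R^N$. By \eqref{local} and Lemma \ref{L2}, whenever $(\beta,b)$ lies in the ball and has at most $m$ nonzero entries,
\[
L_n(\beta,b)\le L_n(\beta,0)+S(\beta)^\top b-\frac{1-\varepsilon}2nh\|b\|_\Omega^2 .
\]

Let $\Pi_R$ be the posterior law of $\beta$ given $k\subseteq R$. It depends only on $\mathcal D$. By the last display and \eqref{pr}, the posterior mass inside the ball of the models that meet $N$ is at most
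\[
\int_{\|\beta-\beta^\circ\|\le\epsilon_n}\mathcal T(S(\beta))\,\Pi_R(d\beta).
\]
The event $G$ of Lemma \ref{L4} does not depend on $\beta$. By Fubini's theorem, this integral multiplied by $\one_G$ has conditional expectation at most $Cp^{\kappa_1-a}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $s=|t|$, $e_i=e_i(\beta^*)$ and $h=h(\beta^*)$, and let $e$ be a generic copy of $e_i$. The score equations are $\E ex=0$. Since $x^\top\beta^*$ is Gaussian or constant, and is centered if there is no intercept, Theorem \ref{T1} gives $\E e^2\le\kappa h$.

Write $x_{t^c}=A^\top x_t+z$, where $z\sim N(0,\Omega)$ is independent of $x_t$. By (A3), $A$ has bounded operator norm and the eigenvalues of $\Omega$ lie in $[c,C]$. Put $S_t=\sum_ie_ix_{it}$ and $S=\sum_ie_iz_i$. Both are centered, and $\E\|S_t\|^2\le Cns$.

\emph{Removing exceptional directions.} The residual may depend on $z$, but this affects the variance of $S$ in only a few directions. Let $\xi=\Omega^{-1/2}z$ and $B=\E\{e^2(\xi\xi^\top-I)\}$. Since $|e|\le1$,
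\[
\|B\|_F^2=\E\{e^2(\xi^\top B\xi-\operatorname{tr}B)\}\le\operatorname{Var}(\xi^\top B\xi)^{1/2}=\sqrt2\,\|B\|_F .
\]
Take $\varepsilon$ from Lemma \ref{L4}, and let $P_0$ project onto the eigenspaces of $B$ with eigenvalues above $\varepsilon h/2$. Its rank is at most $8/(\varepsilon h)^2=O(1)$. Split $S=S'+S''$, with $S''=\Omega^{1/2}P_0\sum_ie_i\xi_i$. Then $\E\|S''\|^2\le Cn$.

The variable $S'^\top b$ is a sum of $n$ i.i.d.\ centered terms. Each has sub-Gaussian norm at most $C\|b\|$ and variance at most $(\E e^2+\varepsilon h/2)\|b\|_\Omega^2$. By \eqref{mgf}, $S'$ satisfies \eqref{hyp}. Lemma \ref{L4} with $\Delta=0$ gives $\mathcal T(S')=O_P(p^{\kappa_1-a})$.

\emph{Localization.} The coordinates of $\nabla L_n(\beta^*)$ are centered sub-Gaussian sums. With probability tending to one, they are all at most $C(n\log p)^{1/2}$ in absolute value. Choose $\epsilon_n\to0$ with $m\log p=o(n\epsilon_n^2)$. By Lemma \ref{L3}, the region outside the $\epsilon_n$-ball around $\beta^*$ contributes $o_P(m_t(y))$.

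Consider $(\beta,b)\in\R^t\times\R^{t^c}$ inside the ball, with at most $m$ nonzero entries, and put $d=\beta+Ab-\beta^*_t$. The linear predictor differs from $x^\top\beta^*$ by $x_t^\top d+z^\top b$. By \eqref{local} and the independence of $z$ and $x_t$,
\begin{equation}\label{exp}
L_n(\beta,b)-L_n(\beta^*)=S_t^\top d+S^\top b-\frac n2\big\{\Gamma_{\beta^*}(d)+h\|b\|_\Omega^2\big\}+o(n)(\|d\|^2+\|b\|^2).
\end{equation}
We absorb $S_t^\top d$ and $S''^\top b$ into small fractions of the quadratic terms, at a cost of $C(\|S_t\|^2+\|S''\|^2)/n=O_P(s+1)=o_P(\log p)$. We also use $\|\beta-\beta_t^*\|^2\le2\|d\|^2+C\|b\|^2$. For a constant $c_1>0$ that does not depend on $C_1$, this gives uniformly
\begin{equation}\label{up}
L_n(\beta,b)\le L_n(\beta^*)+o_P(\log p)-c_1n\|\beta-\beta_t^*\|^2+S'^\top b-\frac{1-\varepsilon}2nh\|b\|_\Omega^2 .
\end{equation}

\emph{Summing over models.} Define $g_j$ as in Lemma \ref{L3} with $\beta^0=\beta^*$, and put
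\[
Z=e^{L_n(\beta^*)}W_s\prod_{j\in t}g_j .
\]
By \eqref{low}, $m_t(y)\ge p^{-o_P(1)}Z$. Write a model as $(t\setminus J)\cup K$, with $J\subseteq t$ and $K\subseteq t^c$. The set $J$ never contains the intercept. Let $\widetilde m_{J,K}$ be the contribution of the ball to the marginal likelihood of this model, and set $\mathcal T_\emptyset=1$. We have
\[
\int u^{2r}e^{-c_1n(u-\beta_j^*)^2}du\le Cg_j,\qquad g_j\ge n^{-\nu},\qquad W_{s-|J|}\le(C\lambda_2^\nu)^{|J|}W_s .
\]
Combining these with \eqref{prior}, \eqref{pr} and \eqref{up}, and using $C^s=p^{o(1)}$,
\begin{equation}\label{JK}
\widetilde m_{J,K}\le p^{o_P(1)}Z\,\mathcal T_K(S')\prod_{j\in J}C(n\lambda_2)^\nu e^{-c_1n\beta_j^{*2}}\le p^{o_P(1)}Z\,\mathcal T_K(S')\,p^{-|J|},
\end{equation}
uniformly in $J$ and $K$. The last step holds for large $C_1$, because $\log(n\lambda_2)\lesssim\log p$. Therefore
\[
\sum_{k\ne t}\frac{m_k(y)}{m_t(y)}\le p^{o_P(1)}\Big[(1+p^{-1})^s\{1+\mathcal T(S')\}-1\Big]+o_P(1)\toP0 .\qedhere
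\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By Theorem \ref{T1}(c), fix an example with $\rho>a$, in which $\eta$ is an affine function of the first nonconstant covariate. Without an intercept, this function is linear. The score equations and strict concavity show that $x^\top\beta^*=\eta$. So $t$ consists of that covariate and the intercept, if there is one. The coefficients are fixed and the slope is nonzero, which gives (A5). The two classes are not linearly separable. Hence the finitely many fits $\widehat\beta_k$, $k\subseteq t$, converge to finite limits, which gives (A4) with $R=t$.

We use the notation of the previous proof, now with $A=0$ and $\Omega=I$. The localization and the bound \eqref{JK} for $K=\emptyset$ use only $1\le\lambda_2\le p^C$, and not the penalty bound in (A2). They give
\[
\sum_{k\subseteq t}m_k(y)\le p^{o_P(1)}Z .
\]
Given $(y,X_t)$, the coordinates of $S$ are independent $N(0,\sum_ie_i^2)$ variables, and $n^{-1}\sum_ie_i^2\to\rho h$ in probability. If $j$ maximizes $|S_j|$, it follows that
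\[
\frac{S_j^2}{2nh}=\{\rho+o_P(1)\}\log p .
\]
Integrate over the box used in Lemma \ref{L3}, placed at $(\beta_t^*,S_j/(nh))$ in the model $t\cup\{j\}$. On this box, \eqref{exp} gives $L_n\ge L_n(\beta^*)+\{\rho-o_P(1)\}\log p$. Since $W_{s+1}\ge c\lambda_2^{-\nu}W_s$,
\[
m_{t\cup\{j\}}(y)\ge Z\,(n\lambda_2)^{-\nu}p^{\rho-o_P(1)}\ge Z\,p^{\rho-a-o_P(1)} .
\]
Thus $m_{t\cup\{j\}}(y)/\sum_{k\subseteq t}m_k(y)\to\infty$ in probability, which proves both assertions.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

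Cao, X., Khare, K. and Ghosh, M. (2020). High-dimensional posterior consistency for hierarchical non-local priors in regression. \emph{Bayesian Anal.} 15, 241--262.

Cao, X. and Lee, K. (2022). Bayesian inference on hierarchical nonlocal priors in generalized linear models. arXiv:2203.07110.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Demirkaya, E., Feng, Y., Basu, P. and Lv, J. (2018). Large-scale model selection with misspecification. arXiv:1803.07418.

Hjort, N. L. (2026). Estimating the logistic regression equation when the model is incorrect. arXiv:2605.26753.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. B} 72, 143--170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107, 649--660.

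Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. \emph{Biometrika} 69, 19--27.

Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Lv, J. and Liu, J. S. (2014). Model selection principles in misspecified models. \emph{J. R. Stat. Soc. B} 76, 141--167.

Narisetty, N. N., Shen, J. and He, X. (2019). Skinny Gibbs: a consistent and scalable Gibbs sampler for model selection. \emph{J. Amer. Statist. Assoc.} 114, 1205--1217.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Anal.} 17, 565--591.

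Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

Wu, H.-H., Ferreira, M. A. R., Elkhouly, M. and Ji, T. (2020). Hyper nonlocal priors for variable selection in generalized linear models. \emph{Sankhy\=a A} 82, 147--185.

\endgroup
\end{document}
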